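# Traders Who Learn Only from Their Own Returns Must Segregate to Track a Slowly Drifting Demand Optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learners who choose between double auction markets can split into loyal groups. Alorić, Sollich, McBurney and Galla asked whether this is a feature of their model or of adaptation in general. We take two fair markets from their model and let a large population use an arbitrary rule based on each trader's own choices and returns. An outside demand performs a Gaussian random walk with step $\sigma$ for $n$ periods, slowly enough that $\sigma^2n(\log n)^8\to0$. Performance is the root-mean-square order imbalance in the worst period. Among rules that treat the markets symmetrically, the least possible imbalance is asymptotically $\sigma\log n\,\sqrt{(1-Q)/(2\pi Q)}$, where $Q$ is the probability of trading in a balanced market. Reinforcement with inverse-square-root forgetting attains this value asymptotically. Every rule that comes within a constant factor of it, symmetric or not, makes traders differ by order one in their average choices over $n^s$ periods, for every $0<s<1$. All asymptotically optimal symmetric rules segregate in the same way. In most windows of $n^s$ periods, the fraction of time a trader spends at a given market has the limit law of $\Phi(Z\sqrt{(1-s)/s})$, where $Z$ is standard normal and $\Phi$ is its distribution function. This law persists when the outside demand is switched off.

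## Introduction

A population of traders is segregated when its members face the same options but keep making different choices for long stretches of time. Buyers in a wholesale fish market return to the same seller [2], and individual participants in equity markets submit long runs of orders of the same sign [3]. Such behaviour looks like a failure to adapt, and one might expect better learners to show less of it.

Alorić, Sollich, McBurney and Galla [1] found that loyalty emerges among identical traders who choose between two double auctions by reinforcement learning with exponential forgetting. Their segregated state was also cooperative, in that it paid more than the unsegregated one. Later work examined which equilibria this learning selects [4], when markets consolidate [5], and what changes with more markets [6]. Related effects occur in the evolutionary minority game [7] and in models of habit with power-law memory [8]. Each of these studies fixes a learning rule. They therefore leave open the question raised in the Discussion of [1]: is segregation intrinsic to adaptive populations?

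Some requirement on the rule is needed, since traders who toss coins never segregate. We require that adaptation keep the markets balanced when demand changes. For two fair markets, a slow random drift of demand and a mean-square criterion, we prove that every rule that does this nearly as well as possible creates long-term loyalty. The rule may have unlimited memory and computing power, but it must use only the trader's own choices and returns. Among symmetric rules we find the optimal imbalance with its constant, and we show that optimality determines the limiting distribution of loyalties.

The closest result that we know for arbitrary rules concerns a single decision maker. Chen and Lu [9] proved that, for any bandit algorithm with sublinear regret over $T$ rounds, the worst-case regret times the worst-case standard deviation of the pull counts is at least of order $T^{3/2}$. Their payoffs are fixed in advance. In a market the learners create the payoff differences, so success removes the signal they learn from. Fiegel et al. [10] used this effect to bound the speed of learning in two-player zero-sum games. The general idea that response requires fluctuation appears in [11], and information bounds on feedback control appear in [12].

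We also borrow three mathematical ideas. The first is the square-root factorization of the partial-sum matrix, used in differential privacy [13]. The second is the use of a Hilbert matrix to detect the logarithmic growth of triangular truncation [14], whose sharp constant $1/\pi$ follows from [15]. The third is that a $\pm1$-valued variable correlates best with a nearly Gaussian sum when it equals the sign of that sum [16]. The work here is to make these linear ideas apply to arbitrary nonlinear rules that feed back on the market.

The Results section describes the model and states three theorems. The Discussion considers their meaning and limits, and the Methods section contains the proofs.

## Results

### Model of Learning under a Drifting Demand

**Markets.** We use the large-population limit of the reduced model of [1], with two fair markets and equal numbers of dedicated buyers and sellers. An order is valid with a fixed probability $Q\in(0,1)$, and valid orders are matched at random. A trade gives a positive return drawn independently from a fixed distribution. Any other outcome gives zero. For the parameters of [1], $Q=\Phi(1/2)\approx0.69$. We write
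$$\kappa=\sqrt{Q/(1-Q)}.$$

**Traders.** In period $t$ each trader chooses $a_t\in\{+1,-1\}$. The value $+1$ means market 1 for a buyer and market 2 for a seller. Buyers and sellers use the same rule, and $x_t$ denotes the population mean of $a_t$. The same equations describe one fair market in which traders choose whether to buy or to sell.

**Outside demand.** Outside orders shift an excess demand $h_t$ from market 2 to market 1, where
$$h_t=\sigma(\eta_1+\dots+\eta_t),\qquad t=1,\dots,n,$$
and the $\eta_t$ are independent standard normal variables. The *imbalance* is
$$e_t=x_t+h_t .$$
The demand-to-supply ratio is $(1+e_t)/(1-e_t)$ at market 1 and its inverse at market 2. A trader who chooses $a$ therefore trades with probability
$$Q\,[1-g(ae_t)],\qquad g(z)=\min\Big\{1,\frac{2z_+}{1+z_+}\Big\},\tag{1}$$
where $z_+=\max(z,0)$. Equation (1) also defines the model when $|e_t|\ge1$.

The state $e_t=0$ is the envy-free Nash equilibrium of [1]. For $|e_t|<1$, a fraction $|e_t|$ of the possible trades is lost. The imbalance thus measures both inefficiency and distance from equilibrium.

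**Learning rules.** A trader's *history* consists of her past choices, her past returns and her private random numbers. A *rule* is any measurable way of choosing $a_t$ from this history. It may depend on $t$, $n$, $\sigma$ and $Q$. Mixed populations are included, because a private random number can select a type. As in [1], a zero return does not reveal whether the order was invalid or unmatched.

Given $\eta$, the numbers $e_1,\dots,e_{t-1}$ determine the law of $a_t$, and hence $x_t$ and $e_t$. We write $P_\eta$ for the resulting distribution of histories across the population. We write $P_0$ for the distribution when every order trades with probability $Q$.

A rule is *symmetric* if, under $P_0$, reversing all choices leaves the joint law of choices and returns unchanged. The rule of [1] is symmetric. For a symmetric rule, $P_0$ describes the actual population when there is no outside demand, since then $e_t=0$ for all $t$.

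**Imbalance and loyalty.** We measure performance by
$$L=\max_{t\le n}\,(\mathbb E e_t^2)^{1/2}.$$
An arbitrary rule need not have attractions, so we measure loyalty from behaviour. Cut time into $J=\lfloor n/\ell\rfloor$ consecutive windows of length $\ell$, and let $\bar a_j$ be a trader's average choice in window $j$. Define
$$U_\ell=\frac1J\sum_{j=1}^J\mathbb E\,\bar a_j^{\,2}.$$
Coin tossing gives $U_\ell=1/\ell$, and perfect loyalty gives $U_\ell=1$. The population mean contributes at most $(\sigma\sqrt n+L)^2$ to $U_\ell$. The rest is variance between traders.

### Loyalty under an Arbitrary Rule

The first result needs neither symmetry nor slow drift.

**Theorem 1.** *For every rule, every $\sigma>0$ and all integers $1\le\ell\le n$,*
$$L\Big(\frac1{\sqrt\ell}+\kappa\sqrt{8U_\ell}\Big)\ \ge\ \frac\sigma\pi\,\log\frac{\lfloor n/\ell\rfloor}{2}.\tag{2}$$
*The same inequality holds for any finite number of traders, each with her own rule, if $x_t$ is their mean choice, trading probabilities are given by (1), and $U_\ell$ is averaged over traders.*

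Taking $\ell=\lceil\log n\rceil$ shows that $L$ is always at least of order $\sigma\log n$. If $L\le A\sigma\log n$ for a constant $A$, then (2) gives
$$\liminf_{n\to\infty}U_{\lfloor n^s\rfloor}\ \ge\ \frac{(1-s)^2}{8\pi^2\kappa^2A^2}\qquad(0<s<1).\tag{3}$$
When $\sigma^2n\to0$, the contribution of the population mean vanishes. Traders must then differ from one another by order one on every time scale $n^s$.

Short-lived loyalty is very costly. Suppose a symmetric rule has $\sum_{t'}|\mathbb E_0a_ta_{t'}|\le\tau$ for all $t$, where $\mathbb E_0$ refers to $P_0$. As $\sigma\to0$ with the rule and $n\ge4$ fixed, $U_\ell$ tends to its value under $P_0$, which is at most $\tau/\ell$. With $\ell=\lfloor n/4\rfloor$, inequality (2) shows that $L$ is at least of order $\sigma\sqrt{n/\tau}$. For bounded $\tau$, this is the same order as for traders who do not learn at all.

### The Optimal Imbalance

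From now on $n\to\infty$, $Q$ is fixed, and $\sigma=\sigma_n>0$ satisfies
$$\sigma^2n(\log n)^8\to0.\tag{4}$$
Up to logarithmic factors, this covers all horizons on which $h_t$ stays within the range that traders can offset. Put
$$L_*=\sigma\log n\,\sqrt{\frac{1-Q}{2\pi Q}}=\frac{\sigma\log n}{\kappa\sqrt{2\pi}}.$$

**A reinforcement rule with power-law forgetting.** Group the periods into $K=\lceil n/m\rceil$ blocks of fixed length $m$. A trader keeps one choice $b_k$ throughout block $k$. At the end of the block she gives it a score $Z_k$. This is her standardized number of trades in the block, perturbed slightly so that it is exactly standard normal under $P_0$ (Lemma 2 in the Methods). Her attractions to the two choices start at zero and equal
$$A_\pm(k)=\sum_{u<k}w_{k-u}\,Z_u\,\mathbf 1\{b_u=\pm1\},\qquad w_j=\binom{2j}{j}4^{-j}\sim\frac1{\sqrt{\pi j}}.\tag{5}$$
She chooses $b_k=+1$ with probability
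$$\Phi\big(\beta_k[A_+(k)-A_-(k)]\big),\qquad \beta_k=\Big(1+\sum_{j=k}^Kw_j^2\Big)^{-1/2}.\tag{6}$$
This rule is symmetric. Its main differences from the rule of [1] are that scores are centred and that memory fades as an inverse square root.

**Theorem 2.** *Under (4), the infimum of $L$ over all symmetric rules is $(1+o(1))L_*$. For every $\epsilon>0$ there are a block length and a score for which the rule (5)–(6) has $L\le(1+\epsilon)L_*$ for all large $n$.*

A rough argument explains the logarithm. Over $\ell$ periods the population mean has to move by about $\sigma\sqrt\ell$. Suppose that a share $v$ of the variance of each trader's choice responds to her experience on that time scale. An imbalance $e$ then moves the mean by about $e\sqrt{\ell v}$, so this scale adds about $\sigma^2/v$ to the mean-square imbalance. There are about $\log n$ scales, and the shares sum to at most one. Equal shares are best and give $\sigma^2\log^2n$.

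### Characterisation of the Segregated State

Call a sequence of symmetric rules *asymptotically optimal* if $L/L_*\to1$. Such sequences exist by Theorem 2.

**Theorem 3.** *Assume (4). Every asymptotically optimal sequence of symmetric rules has the following properties under $P_0$.*

*(a) There are sets $\mathcal T_n\subset\{1,\dots,n\}$ with $|\mathcal T_n|/n\to1$ such that, uniformly for $t,t'\in\mathcal T_n$,*
$$\mathbb E_0[a_ta_{t'}]=\frac2\pi\arcsin\Big(1-\frac{\log(1+|t-t'|)}{\log n}\Big)+o(1).$$

*(b) Fix $0<s<1$ and cut time into windows of length $\lfloor n^s\rfloor$. Uniformly over all but a vanishing proportion of the windows, the fraction of the window in which a trader chooses $+1$ converges in law to*
$$\Phi\Big(Z\sqrt{\frac{1-s}{s}}\Big),\qquad Z\sim\mathcal N(0,1).\tag{7}$$

*Both statements also hold under $P_\eta$, uniformly for $\eta$ in a set of probability tending to one.*

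The density of (7) at the point $\Phi(z)$ is
$$\sqrt{\frac{s}{1-s}}\,\exp\Big(\frac{1-2s}{2(1-s)}\,z^2\Big).$$
For $s<1/2$ it is U-shaped, with a peak of loyal traders at each market. For $s=1/2$ it is uniform, and for $s>1/2$ it has a single peak. As $s\to0$, the law tends to two equal groups of perfectly loyal traders. It depends neither on $Q$ nor on the rule.

Because the theorem holds under $P_0$, this segregation is spontaneous. It appears even when there is no outside demand and the two markets offer identical prospects in every period.

## Discussion

In the setting studied here, segregation is intrinsic to efficient adaptation. A small imbalance changes a trader's returns far less than luck does. The population can respond to the imbalance only if its members also respond to their luck, and it can hold the response only if they remember that luck. Theorem 1 quantifies this for every rule. Theorem 3 shows that, among symmetric rules, the optimum leaves no freedom in the resulting distribution of loyalties.

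The restriction to private experience is essential. If $e_{t-1}$ were announced, traders could compute $h_{t-1}$ and randomize independently with mean $-h_{t-1}$. This gives $e_t=\sigma\eta_t$ while $|h_{t-1}|\le1$, with no lasting differences between traders. Loyalty therefore substitutes for public information, at the cost of a logarithmic factor in the imbalance. This supports the suggestion in [1] that segregation is tied to incomplete information.

Optimal loyalty differs in form from that seen in [1]. There the autocorrelation has a plateau and one long switching time, whereas here it decays over all scales $n^s$. The attraction difference in (5) is Gaussian under $P_0$. Our theorems thus concern segregation as persistent behaviour, and make no claim that attractions are multimodal.

There are further limits. Theorems 2 and 3 concern two fair markets, symmetric rules, an infinite population and a quadratic criterion, and their error terms may decay very slowly. Traders who could tell an unmatched order from an invalid one would have more information than we allow. Finally, optimality is collective. A trader who deviates gains on average at most a fraction $2L$ of the balanced return per period, but we do not show that competition selects an optimal rule.

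**Outlook.** By Theorem 1, asymmetric rules can improve on $L_*$ by at most a factor $2\sqrt\pi+o(1)$. We do not know whether they improve on it at all. With three or more markets a trader must also decide which market to learn about, and the analogue of (7) is open.

## Methods

### Likelihood Ratio and Test Variables

We write $\mathbb E$ for expectation in the actual system. The expectation $\mathbb E_0$ and the $L^2$ norm $\|\cdot\|_0$ refer to a history drawn from $P_0$, with $\eta$ held fixed. Constants $C$ depend only on $Q$ and, in the last subsection, on the block length and the score.

**Likelihood ratio.** Let $y_t$ indicate a trade in period $t$, and put
$$\varepsilon_t=\frac{y_t-Q}{\sqrt{Q(1-Q)}},\qquad \xi_t=a_t\varepsilon_t .$$
Under $P_0$, both sequences are bounded martingale differences with conditional variance one. By (1), the density of $P_\eta$ with respect to $P_0$ up to period $t$ is
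$$\Lambda_t=\prod_{u\le t}\big(1-\kappa g(a_ue_u)\varepsilon_u\big).$$
We have $0\le g(z)\le2z_+$ and $|g(z)-2z_+|\le2z^2$. Successive conditioning gives
$$\|\Lambda_t-1\|_0^2\le\exp\Big(4\kappa^2\sum_{u\le t}e_u^2\Big)-1.\tag{8}$$
Since $2(ae)_+=ae+|e|$, we can write
$$\Lambda_t-\Lambda_{t-1}=-\kappa\big(e_t\xi_t+|e_t|\varepsilon_t\big)+\rho_t,\tag{9}$$
where
$$\rho_t=-\kappa\big[(\Lambda_{t-1}-1)g(a_te_t)+g(a_te_t)-2(a_te_t)_+\big]\varepsilon_t .$$
The $\rho_t$ are martingale differences, and by (8),
$$\|\rho_t\|_0\le C|e_t|\Big(\sum_{u\le t}e_u^2\Big)^{1/2}\quad\text{whenever }\sum_{u\le t}e_u^2\le1.\tag{10}$$

**Test variables.** Extend $\eta$ to all integer times by independent standard normal variables that have no effect on the market. For a window length $\ell$, define
$$\zeta_j=\frac1\pi\sum_{i\in\mathbb Z}\frac{\hat\eta_i}{j-i+\frac12},\qquad \hat\eta_i=\ell^{-1/2}\sum_{t=(i-1)\ell+1}^{i\ell}\eta_t .\tag{11}$$
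The Fourier series of the square wave gives $\sum_k \mathrm e^{\mathrm i(k+1/2)\theta}/(k+\frac12)=\mathrm i\pi\,\mathrm{sgn}\,\theta$ for $0<|\theta|<\pi$. The convolution in (11) is therefore orthogonal on $\ell^2(\mathbb Z)$, and the $\zeta_j$ are independent standard normal variables.

### Proof of Theorem 1

Let $Y$ be a trader's history over the first $J\ell$ periods. In a finite population, choose the trader uniformly and include her index in $Y$.

Given $\eta$, her past and her current choice, her trade indicator is Bernoulli. Its relative entropy with respect to Bernoulli$(Q)$ is at most the corresponding $\chi^2$ divergence. By (1), this is at most $4\kappa^2$ times the conditional expectation of $e_t^2$. Her choices, her random numbers and the sizes of her positive returns have the same conditional laws under $P_\eta$ and $P_0$. The chain rule therefore bounds the mutual information:
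$$I(\eta;Y)\le\mathbb E\,\mathrm{KL}(P_\eta\|P_0)\le4\kappa^2J\ell L^2 .$$

A probability measure on $\mathbb R^J$ with mean $\nu$ has relative entropy at least $|\nu|^2/2$ with respect to the standard Gaussian. This follows from the variational formula for relative entropy, with test function $z\mapsto\nu\cdot z$. Applying it to the conditional law of $(\zeta_1,\dots,\zeta_J)$ given $Y$, we obtain
$$\sum_{j=1}^J\mathbb E\big(\mathbb E[\zeta_j|Y]\big)^2\le2I(\eta;Y)\le8\kappa^2J\ell L^2 .$$

Bars denote window averages. We have $\bar h_j=\bar e_j-\bar x_j$ and $\mathbb E[\zeta_j\bar x_j]=\mathbb E[\zeta_j\bar a_j]$, and $\bar a_j$ is a function of $Y$. By Cauchy–Schwarz,
$$\frac1J\sum_j\mathbb E[\zeta_j\bar h_j]\le L+\kappa L\sqrt{8\ell U_\ell}.\tag{12}$$

On the other hand, $\mathbb E[\hat\eta_i\bar h_j]$ equals $\sigma\sqrt\ell$ for $1\le i<j$, is at least $\sigma\sqrt\ell/2$ for $i=j$, and vanishes otherwise. Hence
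$$\mathbb E[\zeta_j\bar h_j]\ge\frac{\sigma\sqrt\ell}{\pi}\sum_{k=1}^j\frac1k .$$
The average of these harmonic sums over $j\le J$ is at least $\sum_{k\le J}k^{-1}-1\ge\log(J/2)$. Comparison with (12) proves (2). ∎

### Proof of the Lower Bound in Theorem 2

The following lemma shows that any symmetric rule with small imbalance must correlate in a prescribed way with certain weighted sums of the trader's luck.

**Lemma 1.** *Assume (4), and consider symmetric rules with $L\le2L_*$. There are deterministic vectors $v_1,\dots,v_n\in\mathbb R^n$ and numbers $r_t\ge0$ with*
$$\max_{t,u}|v_t(u)|\to0,\qquad\frac1n\sum_t|v_t|^2\le\Big(\frac L{L_*}\Big)^2,\qquad\frac1n\sum_tr_t\to0,$$
*such that $W_t=\sum_uv_t(u)\xi_u$ satisfies, for all $t,t'\le n$,*
$$\Big|\mathbb E_0[a_{t'}W_t]-\sqrt{\frac2\pi}\Big(1-\frac{\log(1+|t-t'|)}{\log n}\Big)\Big|\le r_t.\tag{13}$$

*Proof.* Take $\ell=1$ in (11), let $p=\lceil\log n\rceil$, and put $\tilde\zeta_t=p^{-1}\sum_{i=0}^{p-1}\zeta_{t+i}$. Then $\mathbb E\tilde\zeta_t^2=1/p$. Jensen's and Bessel's inequalities give
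$$\sum_t\big(\mathbb E[\tilde\zeta_tf]\big)^2\le\mathbb Ef^2\tag{14}$$
for every square-integrable $f(\eta)$.

Let $S(d)=\sum_{0\le k<d}(k+\frac12)^{-1}=\log(1+d)+O(1)$. Direct summation gives $\mathbb E[\zeta_th_{t'}]=(\sigma/\pi)[S(t)-S(|t-t'|)]$. Thus, uniformly in $t$ and $t'$,
$$\mathbb E[\tilde\zeta_th_{t'}]=\frac\sigma\pi\Big(\log\frac{t}{1+|t-t'|}+O(\log p)\Big).\tag{15}$$

Let $\delta=(nL_*^2)^{1/4}$, which tends to zero, and let $\Omega=\{\sum_{u\le n}e_u^2\le\delta^2\}$. Markov's inequality gives $\mathbb P(\Omega^c)\le4\delta^2$. Define
$$v_t(u)=\mathbb E[\tilde\zeta_te_u\mathbf 1_\Omega]/L_* .$$
Then $|v_t(u)|\le2/\sqrt p$, and (14) gives the bound on $\sum_t|v_t|^2$.

Symmetry implies $\mathbb E_0a_{t'}=0$ and $\mathbb E_0[a_{t'}\varepsilon_u]=0$. Summing (9) and writing $\rho=\sum_u\rho_u$, we find
$$x_{t'}=\mathbb E_0[a_{t'}\Lambda_n]=-\kappa\sum_ue_u\mathbb E_0[a_{t'}\xi_u]+\mathbb E_0[a_{t'}\rho].$$
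On $\Omega$, (10) gives $\|\rho\|_0^2\le C\delta^2\sum_ue_u^2$.

Let $\theta_t$ be the average of $\tilde\zeta_t\rho\mathbf 1_\Omega$ over $\eta$, with the history fixed. Using $h_{t'}=e_{t'}-x_{t'}$ on $\Omega$, we get
$$\mathbb E[\tilde\zeta_th_{t'}]-\kappa L_*\mathbb E_0[a_{t'}W_t]=\mathbb E[\tilde\zeta_te_{t'}\mathbf 1_\Omega]-\mathbb E_0[a_{t'}\theta_t]+\mathbb E[\tilde\zeta_th_{t'}\mathbf 1_{\Omega^c}].\tag{16}$$
We show that the absolute value of each term on the right, maximized over $t'$ and averaged over $t$, is $o(L_*)$.

The first term is at most $L/\sqrt p$. The second is at most $\|\theta_t\|_0$, and (14), applied for each history, gives
$$\frac1n\sum_t\|\theta_t\|_0^2\le\frac1n\mathbb E\big[\mathbf 1_\Omega\|\rho\|_0^2\big]\le C\delta^2L^2 .$$

For the third term, choose for each $t$ a maximizing time $t'(t)$ and the appropriate sign. The sum of the maxima is then $\mathbb E[\Xi\mathbf 1_{\Omega^c}]$, where $\Xi=\sum_t\pm\tilde\zeta_th_{t'(t)}$. By (15), $|\mathbb E\,\Xi|\le Cn\sigma\log n$.

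The variable $\Xi$ is a quadratic form in $\eta$. By (14), the matrix of coefficients of the $\tilde\zeta_t$ has operator norm at most one. The matrix of $\Xi$ therefore has squared Hilbert–Schmidt norm at most $\sum_t\mathbb Eh_{t'(t)}^2\le\sigma^2n^2$, and so $\operatorname{Var}\Xi\le2\sigma^2n^2$. Cauchy–Schwarz now gives $n^{-1}\mathbb E[\Xi\mathbf 1_{\Omega^c}]\le C\delta\sigma\log n$.

Finally, divide (16) by $\kappa L_*=\sigma\log n/\sqrt{2\pi}$ and use (15). Since $n^{-1}\sum_t\log(n/t)\le1$ and $\log p=o(\log n)$, we obtain (13). ∎

We use the following case of the martingale central limit theorem [17, Corollary 3.1]. Take finitely many weighted sums of bounded martingale differences with conditional variance one. If the weights are deterministic, the largest weight tends to zero and their Gram matrix converges, then the sums converge jointly to a centred Gaussian vector with that covariance.

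Apply this to $W_t/(1+|v_t|)$ along subsequences of $n$ and arbitrary choices of $t$. These variables have bounded second moments, so their absolute first moments converge too. Hence, uniformly in $t$,
$$\mathbb E_0|W_t|=\sqrt{2/\pi}\,|v_t|+o(1)(1+|v_t|).$$

For the lower bound we may assume $L\le2L_*$. Taking $t'=t$ in (13) gives
$$\sqrt{\frac2\pi}-o(1)\le\frac1n\sum_t\mathbb E_0[a_tW_t]\le\frac1n\sum_t\mathbb E_0|W_t|=\sqrt{\frac2\pi}\,\frac1n\sum_t|v_t|+o(1)\le\sqrt{\frac2\pi}\,\frac L{L_*}+o(1).\tag{17}$$
Thus $L\ge(1-o(1))L_*$. ∎

### Proof of Theorem 3

If $L/L_*\to1$, every inequality in (17) is asymptotically an equality. Together with the bound on $\sum_t|v_t|^2$, this shows that the nonnegative quantity
$$r_t+(|v_t|-1)^2+\mathbb E_0\big[|W_t|-a_tW_t\big]$$
has an average over $t$ that tends to zero. By Markov's inequality, it tends to zero uniformly on sets $\mathcal T_n$ with $|\mathcal T_n|/n\to1$.

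Fix $k$, and take times $t_1,\dots,t_k\in\mathcal T_n$ such that
$$\frac{\log(1+|t_i-t_j|)}{\log n}\to s\in[0,1]\qquad\text{for all }i\ne j.$$
Let $(G_i,\alpha_i)_{i\le k}$ be any subsequential limit in law of $(W_{t_i},a_{t_i})_{i\le k}$. By the central limit theorem, $G$ is a centred Gaussian vector with unit variances.

Uniform integrability gives $\mathbb E[|G_i|-\alpha_iG_i]=0$, so $\alpha_i=\operatorname{sgn}G_i$ almost surely. By (13),
$$\mathbb E[G_j\operatorname{sgn}G_i]=\sqrt{2/\pi}\,(1-s)\qquad(i\ne j).$$
For a Gaussian pair with unit variances, the left side equals $\sqrt{2/\pi}\,\mathbb E[G_iG_j]$. All the correlations therefore equal $1-s$, and
$$\mathbb E_0[a_{t_1}\cdots a_{t_k}]\to\mathbb E\prod_{i=1}^k\operatorname{sgn}\big(\sqrt{1-s}\,Z+\sqrt s\,Z_i'\big),\tag{18}$$
where $Z,Z_1',\dots,Z_k'$ are independent standard normal variables.

For $k=2$ the limit is $(2/\pi)\arcsin(1-s)$. Every sequence of pairs of times has a subsequence along which the logarithmic ratio converges, so (a) follows.

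For (b), Markov's inequality lets us discard a vanishing proportion of windows so that, uniformly in the others, $\mathcal T_n$ has density tending to one. Take any sequence of retained windows, and draw $k$ times independently and uniformly from each. With probability tending to one, all these times lie in $\mathcal T_n$ and their mutual distances lie between $n^s/\log n$ and $n^s$. By (18), the window average $\bar a$ satisfies
$$\mathbb E_0\,\bar a^{\,k}\to\mathbb E\Big[2\Phi\Big(Z\sqrt{\tfrac{1-s}{s}}\Big)-1\Big]^k .$$
The variables are bounded, so convergence of moments gives convergence in law. The fraction of periods with choice $+1$ is $(1+\bar a)/2$, which proves (b).

On the event $\Omega$ of Lemma 1, (8) bounds the total variation distance between $P_\eta$ and $P_0$ by $C\delta$. Since $\mathbb P(\Omega)\to1$, the last assertion follows. ∎

### Proof of the Upper Bound in Theorem 2

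**The score.** Fix $R>0$ and put
$$\chi(z)=R\tanh(z/R),\qquad c=\mathbb E[Z\chi(Z)],$$
with $Z$ standard normal. Then $c\to1$ as $R\to\infty$. Let $\psi=m^{-1/2}\sum_t\varepsilon_t$, summed over a block, be the standardized number of trades.

**Lemma 2.** *For each $R$ and all sufficiently large $m$, the law of $\psi$ under $P_0$ can be coupled with a standard normal $Z$ so that $\mathbb E[\psi|Z]=\chi(Z)$.*

*Proof.* We use Strassen's theorem [18]: if integrable real variables $X,X'$ have equal means and $\mathbb E|X-z|\le\mathbb E|X'-z|$ for all real $z$, then they can be coupled so that $\mathbb E[X'|X]=X$.

Since $\chi$ is odd and $|\chi(Z)|<|Z|$ almost surely,
$$\mathbb E|\chi(Z)-z|=\mathbb E\max(|\chi(Z)|,|z|)<\mathbb E\max(|Z|,|z|)=\mathbb E|Z-z|.$$
By continuity, the gap is bounded away from zero on $[-R,R]$. On that interval $\mathbb E|\psi-z|\to\mathbb E|Z-z|$ uniformly as $m\to\infty$, by the central limit theorem. For $|z|\ge R$ we have $\mathbb E|\chi(Z)-z|=|z|\le\mathbb E|\psi-z|$. Strassen's theorem thus applies to $X=\chi(Z)$ and $X'=\psi$. The lemma follows because $\chi$ is injective. ∎

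Fix such an $m$. After each block, the trader draws her score from the conditional law of $Z$ given her observed $\psi$. The perturbation is small, since $\mathbb E_0(Z-\psi)^2=2(1-c)$.

We run the system for $Km\le2n$ periods and prove that $L\le(1+o(1))L_*/c$. Letting $R\to\infty$ then completes Theorem 2. In what follows, bars denote block averages and $x_k$ is the mean choice in block $k$. We write $d_k$ for the maximum of $|e_t|$ over the first $k$ blocks, with $d_0=0$.

**An exact formula for the response.** Under $P_0$, the variable $V_u=b_uZ_u$ is standard normal and independent of the history before block $u$. Put $H=2\Phi-1$ and
$$\omega^2=\sum_{j=0}^Kw_j^2\sim\frac{\log n}{\pi}.$$
For $1\le u<k\le K$, define
$$\omega_{k,u}^2=\omega^2-\sum_{j=k-u}^{k-1}w_j^2,\qquad X_{k,u}=\sum_{i<u}w_{k-i}V_i,\qquad M_{k,u}=H\Big(\frac{X_{k,u}+w_{k-u}V_u}{\omega_{k,u}}\Big).$$
Note that $\omega_{k,u}\ge1$. For standard normal $V$ and $y>0$,
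$$\mathbb E\,H\big((x+wV)/y\big)=H\big(x/\sqrt{y^2+w^2}\big).\tag{19}$$
Hence $M_{k,u}$ is a $P_0$-martingale in $u$ with mean zero. By (6), $M_{k,k-1}$ is the conditional mean of $b_k$.

Put $\Gamma_{k,u}=M_{k,u}-H(X_{k,u}/\omega_{k,u})$. The subtracted term is known before block $u$, and $\Lambda$ is a martingale. Therefore
$$x_k=\mathbb E_0[M_{k,k-1}\Lambda_{(k-1)m}]=\sum_{u<k}\mathbb E_0\big[\Gamma_{k,u}(\Lambda_{um}-\Lambda_{(u-1)m})\big].\tag{20}$$

We need two bounds. With $j=k-u$, and with $k<K$ in the second,
$$\|\Gamma_{k,u}\|_0\le Cj^{-1/2},\qquad\|\Gamma_{k+1,u}-\Gamma_{k,u}\|_0\le Cj^{-3/2}.\tag{21}$$
To prove them, write
$$\Gamma_{k,u}=w_jV_u\int_0^1F(X_{k,u}+zw_jV_u,\ \omega_{k,u})\,dz,\qquad F(x,y)=y^{-1}H'(x/y).$$
The function $F$ is bounded and Lipschitz on $\mathbb R\times[1,\infty)$. Also $w_j\le j^{-1/2}$ and $0\le w_j-w_{j+1}\le j^{-3/2}$. It follows that $\|X_{k+1,u}-X_{k,u}\|_0\le C/j$ and $|\omega_{k+1,u}-\omega_{k,u}|\le w_j^2\le1/j$. Since $V_u$ is independent of $X_{k,u}$ and $X_{k+1,u}$, these estimates give (21).

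**The linear part.** Suppose that $2nd_{k-1}^2\le1$, and insert (9) into (20). The terms containing $|e_t|$ vanish, because reversing all choices reverses $\Gamma_{k,u}$ and leaves $\varepsilon_t$ unchanged.

For $t$ in block $u$, exchangeability and Lemma 2 show that the conditional mean of $\varepsilon_t$ given $(b_i,Z_i)_{i\le u}$ is $\chi(Z_u)/\sqrt m$. Moreover $b_u\chi(Z_u)=\chi(V_u)$. The terms containing $e_t$ therefore sum to $-\bar e_u$ times
$$\kappa\sqrt m\,\mathbb E_0[\Gamma_{k,u}\chi(V_u)]=\kappa\sqrt m\;\mathbb E\Big[H\Big(\frac{w_jV}{\sqrt{\omega^2-w_j^2}}\Big)\chi(V)\Big].$$
Here we used $\mathbb E\chi(V)=0$ and integrated out $X_{k,u}$ with (19).

Since $H(z)=\sqrt{2/\pi}\,z+O(|z|^3)$, this coefficient equals $\lambda w_j+\gamma_j$, where
$$\lambda=\frac{\kappa c}{\omega}\sqrt{\frac{2m}\pi},\qquad\sum_j|\gamma_j|\le C\omega^{-3}\sum_jw_j^3\le C\omega^{-3}.$$

Let $\Theta_u$ be the sum of $\rho_t$ over block $u$. By (10), $\|\Theta_u\|_0\le C\sqrt n\,d_u^2$. Put $f_u(j)=\mathbb E_0[\Gamma_{u+j,u}\Theta_u]$ for $1\le j\le K-u$, and $f_u(j)=0$ for $j\le0$. As $\bar e_k=x_k+\bar h_k$, we have shown that
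$$\bar e_k+\lambda\sum_{u<k}w_{k-u}\bar e_u=\bar h_k-\sum_{u<k}\gamma_{k-u}\bar e_u+\sum_{u<k}f_u(k-u).\tag{22}$$

**Solving the feedback equation.** The weights have generating function $\sum_jw_jz^j=(1-z)^{-1/2}$. Thus $(1-z)^{1/2}=1-\varphi(z)$, where the coefficients $\varphi_i=w_{i-1}-w_i$, $i\ge1$, are nonnegative, sum to one and are at most $Ci^{-3/2}$.

Let $D$ denote convolution with the coefficients of $(1-z)^{1/2}$, with all sequences set to zero at indices $k\le0$. The left side of (22) is a convolution of $\bar e$, and its inverse has generating function
$$\frac1{1-\lambda+\lambda(1-z)^{-1/2}}=\frac{\mu(z)}{\lambda}(1-z)^{1/2},\qquad\mu(z)=\frac{\lambda}{1-(1-\lambda)\varphi(z)}.$$
For large $n$ we have $0<\lambda<1$, so the coefficients of $\mu$ form a probability distribution.

The solution of (22) without its last two terms is $e^0=\lambda^{-1}\mu*D\bar h$. The sequence $\bar h_k$ is the average of the $m$ sequences $k\mapsto h_{(k-1)m+i}$. Each of these has independent increments of variance at most $m\sigma^2$, and applying $D$ to it convolves those increments with $w$. By Minkowski's inequality, $e^0_k$ is a centred Gaussian variable with
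$$\big(\mathbb E(e_k^0)^2\big)^{1/2}\le\frac{\sigma\sqrt m\,\omega}{\lambda}=(1+o(1))\frac{L_*}{c}.\tag{23}$$

For the nonlinear term, write
$$Df_u(j)=\sum_{i\ge1}\varphi_i\,[f_u(j)-f_u(j-i)].$$
For $i\le j/2$, (21) bounds the bracket by $Cij^{-3/2}\|\Theta_u\|_0$. For $i>j/2$, we use the first bound in (21), together with $\sum_{i>j/2}\varphi_i\le Cj^{-1/2}$ and $\varphi_i\le Cj^{-3/2}$. Both ranges contribute at most $C\|\Theta_u\|_0/j$.

Summing over $u$ costs a factor $C\log n$. Also $\lambda^{-1}\le C\omega$, and $D$ at most doubles the supremum norm. Inverting (22) therefore gives
$$|\bar e_k-e_k^0|\le C\Big(\frac{d_{k-1}}{\log n}+\sqrt n\,(\log n)^{3/2}d_{k-1}^2\Big)\quad\text{whenever }2nd_{k-1}^2\le1.\tag{24}$$

**Closing the estimate.** Let $k(t)$ be the block containing $t$, and put
$$B=\max_k|e_k^0|+\max_t|h_t-\bar h_{k(t)}|,\qquad B_0=n^{-1/2}(\log n)^{-5/2}.$$
Each maximum is over at most $2n$ centred Gaussian variables with standard deviation at most $C\sigma\log n$. With $T=1/(\sigma^2n\log^7n)$, it follows that
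$$\mathbb EB^2\le C\sigma^2\log^3n,\qquad\mathbb P(B>B_0)\le Cn\,\mathrm e^{-T/C}.$$

Suppose that $B\le B_0$ and $n$ is large. If $d_{k-1}\le2B$, then (24) applies and gives $|\bar e_k-e^0_k|\le CB/\log n$. Within block $k$ we have $e_t=\bar e_k+h_t-\bar h_k$, so $d_k\le2B$. By induction, for every $t$,
$$|e_t-e^0_{k(t)}|\le\frac{CB}{\log n}+|h_t-\bar h_{k(t)}|.$$
The right side has $L^2$ norm at most $C\sigma\sqrt{\log n}=o(L_*)$.

On the event $B>B_0$ we use $|e_t|\le1+|h_t|$. Cauchy–Schwarz gives
$$\sigma^{-2}\,\mathbb E\big[e_t^2\mathbf 1\{B>B_0\}\big]\le Cn^{3/2}(\log n)^7\,T\mathrm e^{-T/(2C)}.$$
This tends to zero, because (4) says that $T/\log n\to\infty$. Together with (23), these estimates give $L\le(1+o(1))L_*/c$. ∎
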